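# Poisson DAG Models Are Identifiable under Unknown Measurement Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for Poisson directed acyclic graphical (DAG) models orient edges by checking whether a count is Poisson given its candidate parents. Recorded data rarely permit this check, because units are lost, amplified and mixed with background. We study the case in which every count $X_j$ is hidden and is measured once, as $Y_j=B_j+\xi_{j1}+\dots+\xi_{jX_j}$. The laws of the background $B_j$ and of the per-unit signal $\xi_{ji}$ are unknown and nonparametric. We prove that the law of $Y$ determines the entire DAG when the links are generic. For Poisson structural equation models this covers almost every choice of edge weights, of either sign. The weights are also determined, as are both error laws at every node that has a child. No replicates, interventions, faithfulness or moment conditions on the counts are needed. For compact classes with bounded rates and bounded indegree, $O(\log p)$ samples suffice to recover a graph on $p$ nodes.

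## 1 Introduction

Conditional independence determines a DAG only up to Markov equivalence. For counts, Park and Raskutti [1] showed that overdispersion resolves the remaining directions. A node is Poisson given all its parents, and it is overdispersed if a parent is left out. Park and Park [2] expressed this through a moments ratio, and learned Poisson structural equation models (SEMs) of indegree $d$ from $n=\Omega(d^2\log^9p)$ samples. Related results cover quadratic variance functions [3, 4], semiparametric exponential families [5] and continuous optimization [6].

All of these results assume that the recorded numbers are the counts on which the mechanisms act. In the applications that motivate them, this is seldom true. A sequencer captures an unknown fraction of the molecules and turns each into a random number of reads. A registry misses cases, and a microscope reports a noisy intensity in place of a count.

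Such errors break both parts of the method. Amplification makes a root overdispersed, and conditioning on a noisy copy of a parent no longer separates its children. Ni's review [7] accordingly lists the observation process among the reasons why extra-Poisson variation need not indicate a missing parent.

The usual remedy is outside information, such as repeated counts of the same population [8], a specified measurement model [9] or interventions [10]. This paper shows that Poisson DAG models need none of these. The rate of a child encodes the exact counts of its parents, and this is enough to calibrate the measurement of those parents.

### 1.1 Our Contributions

- We prove that a Poisson DAG model with generic links is fully identifiable when every node is measured with unknown, nonparametric error (Theorem 2.2). The competing model may have arbitrary links.
- We show that the error laws are identified at every node with a child. In particular, capture probabilities and the distribution of the true counts are identified at those nodes.
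- We show that some condition on the links is necessary, and that the ambiguity left at childless nodes cannot be removed.
- We prove that $O(\log p)$ samples suffice over compact classes with bounded rates, with no restriction on depth or outdegree (Theorem 3.3).

Section 2 presents the model and its identifiability. Section 3 gives the algorithm and its guarantee, and Section 4 lists open problems. Proofs are in the appendices. The paper is theoretical and reports no experiments.

## 2 Poisson DAG Models with Measurement Error

### 2.1 Problem Set-up and Notations

Let $G$ be a DAG on $V=\{1,\dots,p\}$ with parent sets $\mathrm{Pa}(j)$, and let $\mathbb N=\{0,1,\dots\}$. A *root* has no parents and a *sink* has no children. A set of nodes is *ancestral* if it contains the parents of its members. We write $z^x=\prod_i z_i^{x_i}$ and $\mathbb E[U;\mathcal A]=\mathbb E[U\mathbf 1_{\mathcal A}]$.

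In a *Poisson DAG model*, the law of $X\in\mathbb N^V$ factorizes along $G$, with

$$X_j\mid X_{\mathrm{Pa}(j)}\sim\mathrm{Poisson}\big(g_j(X_{\mathrm{Pa}(j)})\big).$$

Each *link* $g_j$ is positive and *non-degenerate*, meaning that it depends on each of its arguments. A *Poisson SEM* has links $g_j(x)=\exp(\theta_j+\sum_k\theta_{jk}x_k)$.

We observe only

$$Y_j=B_j+\sum_{i=1}^{X_j}\xi_{ji},\qquad j\in V. \tag{1}$$

The real random variables $B_j$ and $\xi_{ji}$ are independent of one another and of $X$, and $\xi_{j1},\xi_{j2},\dots$ are copies of a variable $\xi_j$. The pair of laws of $B_j$ and $\xi_j$ is the *channel* of node $j$. We require only that, for some $t_0>0$,

$$\mathbb E e^{-t_0B_j}<\infty\qquad\text{and}\qquad\mathbb E e^{-t_0\xi_j}<1. \tag{2}$$

Condition (2) holds whenever $B_j$ and $\xi_j$ are nonnegative and $\xi_j$ is not almost surely zero. The following channels are special cases.

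| Measurement | $\xi_j$ | $B_j$ |
|---|---|---|
| Under-reporting (binomial thinning) | Bernoulli | $0$ |
| Poisson read sampling | Poisson | $0$ |
| Capture, amplification and contamination | any nonzero count law | any count law |
| Classical additive error | $1$ | Gaussian, Laplace, etc. |
| Fluorescence intensity | any positive law | Gaussian |

Different nodes may have different channels, and the type of each channel is unknown.

### 2.2 The Model and its Identifiability

**Definition 2.1.** A link $g$ is *generic* if the numbers $g(x)$, indexed by all values $x$ of the parents, are linearly independent over $\mathbb Q$.

A generic link is in particular injective. The link of a Poisson SEM is generic for Lebesgue-almost every weight vector $\theta$. Indeed, each nontrivial finite rational combination $\sum_xc_xe^{\theta\cdot x}$ is a nonzero analytic function of $\theta$, and there are only countably many such combinations.

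The same holds for almost every $(\theta_0,\theta)$ for the logistic link $\Lambda/(1+e^{-\theta_0-\theta\cdot x})$. When the numbers $\theta\cdot x$ are distinct, its values have distinct poles as functions of $\theta_0$, so no combination vanishes identically.

To see why identification is possible, take $X_1\to X_2$ and thin the two counts with unknown probabilities $\pi_1$ and $\pi_2$. Then $Y_2$ is a Poisson mixture with one component, of rate $\pi_2g_2(x)$, for each value $x$ of $X_1$. The joint law determines these components. Within the component for $x$, the variable $Y_1$ is $\mathrm{Binomial}(x,\pi_1)$, which reveals $\pi_1$.

Under the general channel (1), this argument is unavailable. The variable $Y_2$ is no longer a Poisson mixture, and no observed variable need be Poisson. The conclusion nevertheless holds.

**Theorem 2.2.** *Let $Y$ be generated through (1) by a Poisson DAG model $(G,g)$ with generic links. Suppose that another Poisson DAG model $(\tilde G,\tilde g)$, generic or not, with its own channels, gives the same law of $Y$. Then:*

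1. *$\tilde G=G$.*
2. *At every node $j$ with a child, $\tilde g_j=g_j$ and the two channels are equal.*
3. *At every sink $j$, $g_j=\alpha_j\tilde g_j+\beta_j$ for some $\alpha_j>0$ and $\beta_j\in\mathbb R$.*

The proof is in Appendix A. The functions $x\mapsto e^{\theta\cdot x}$ are linearly independent for distinct $\theta$, which gives the following consequence.

**Corollary 2.3.** *Fix any DAG, intercepts and channels. For almost every choice of edge weights, the law of $Y$ determines, among all Poisson SEMs, the graph and every edge weight. It also determines the intercept and the channel of every node with a child. The exceptional set of weights does not depend on the intercepts or the channels.*

Positive weights are allowed, even when they give some $X_j$ an infinite mean. Three examples mark the limits of the theorem.

*Sinks.* Thinning a sink, or adding Poisson background to it, can be absorbed into its link. So the constants $\alpha_j$ and $\beta_j$ cannot be removed.

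*Affine links.* Let $X_2\mid X_1\sim\mathrm{Poisson}(1+X_1)$ and $Y_2=X_2$, and let $B_1$ and $\xi_1$ be $\mathrm{Poisson}(1)$. Given $X_1$, the variables $Y_1$ and $Y_2$ are independent $\mathrm{Poisson}(1+X_1)$. Their joint law is symmetric, so the reversed graph fits equally well. Thus some condition on the links is needed for part 1.

*Tied weights.* Let two roots with rates $\lambda_1,\lambda_2$ be thinned with probabilities $\pi_1,\pi_2$, and let their only child have rate $e^{\theta(X_1+X_2)}$. The observed law depends on these four parameters only through $\lambda_1\pi_1$, $\lambda_2\pi_2$ and $\lambda_1+\lambda_2$. So the exceptional set in Corollary 2.3 is not empty.

### 2.3 Comparison to Other Measurement Error Models

For linear SEMs with unknown additive error, Zhang et al. [11], Dai et al. [12] and Yang et al. [13] in general identify an equivalence class or a partial ordering, even under non-Gaussianity. The obstacle is that a sink's own noise resembles measurement error. The affine example above is the count version of this obstacle, and Theorem 2.2 shows that generic links remove it.

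Saeed et al. [9] recover the Markov equivalence class of a latent Gaussian model when the measurement model allows the latent moments to be estimated. Zhang and Li [10] treat latent linear DAGs with Poisson measurements, using interventions. In Gao et al. [14], thinning is part of the causal mechanism rather than of the measurement.

The closest result in spirit is that of Schennach and Hu [15]. They show that, outside a small parametric family, a regression on a mismeasured covariate is identified without side information. The principle that nonlinearity can replace a second measurement is theirs. Their setting is a single regression with known direction, a continuous covariate and additive errors. Here the graph is unknown, all nodes are mismeasured, and the law of the error varies with the signal. We know of no earlier result that identifies a count DAG under unknown measurement error of this kind.

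## 3 Algorithm

We now take the channels to be count-valued. Fix an indegree bound $d$, a set $\mathcal G$ of links with at most $d$ arguments, and a set $\mathcal C$ of channels. A *model in the class* is a model on any finite node set with links in $\mathcal G$ and channels in $\mathcal C$. Put $s=4(d+1)^4$.

As in [2], the algorithm builds the ordering one node at a time by minimizing a score. Suppose the nodes in a set $S$ have already been assigned parents. A *candidate* is a pair $(l,T)$ with $l\notin S$, $T\subseteq S$ and $|T|\le d$. It proposes $T$ as the parent set of $l$.

For $W\supseteq T\cup\{l\}$, let $\mathcal Q(W)$ be the set of laws of $Y_W$ under models in the class that satisfy two conditions:

- Some topological ordering places $W\cap S$ before $l$.
- Every node of $W\cap(S\cup\{l\})$ whose assigned or proposed parents lie in $W$ has exactly those parents.

Let $\widehat P_W$ be the empirical probability mass function of $Y_W$, based on $n$ independent samples. The score is

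$$\widehat{\mathcal S}(l,T)=\max_{W\supseteq T\cup\{l\},\ |W|\le s}\ \inf_{Q\in\mathcal Q(W)}\|\widehat P_W-Q\|_\infty .$$

The population score $\mathcal S(l,T)$ uses the true law $P_W$ instead.

> **Algorithm 1: Local Marginal Scoring**
>
> 1. Set $S=\emptyset$.
> 2. While $S\ne V$, choose a candidate $(l,T)$ with the smallest score, set $\widehat{\mathrm{Pa}}(l)=T$, and add $l$ to $S$.
> 3. Return the resulting graph $\widehat G$.

Only parent sets pass from one round to the next. Links and channels are refitted on each small set $W$, so estimation errors do not accumulate along long paths.

### 3.1 Computational Complexity

Up to relabelling, there are finitely many sets $\mathcal Q(W)$, and their number does not depend on $p$. Under Assumption 3.1 below, each is totally bounded and can be replaced by a fixed finite net. The algorithm then uses $O(np^{s+d+2})$ operations, with a constant that depends on the class. This is polynomial for fixed $d$, but we do not propose it as a practical method.

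### 3.2 Theoretical Guarantees

#### 3.2.1 Assumptions

**Assumption 3.1 (Compact Class).** The set $\mathcal G$ consists of non-degenerate links with values in $(0,\Lambda]$, and it is compact under pointwise convergence. The set $\mathcal C$ consists of count-valued channels with $\mathbb P(\xi=0)<1$, and it is compact under weak convergence.

**Assumption 3.2 (Generic Core).** The set $\mathcal G_0\subseteq\mathcal G$ is compact and consists of generic links.

Compactness plays the role of lower bounds on edge strength and capture probability. The bound $\Lambda$ is the counterpart of the bounded sample assumption in [2]. No incoherence or eigenvalue condition is imposed.

#### 3.2.2 Main Result

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, there are a relatively open set $\mathcal U$ with $\mathcal G_0\subseteq\mathcal U\subseteq\mathcal G$ and a constant $M>0$, neither depending on $p$, with the following property. For every model with links in $\mathcal U$ and channels in $\mathcal C$, and every $\delta\in(0,1)$, if*

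$$n\ \ge\ 64M^{-2}\big(1+s\log p+\log(1/\delta)\big),$$

*then $\mathbb P(\widehat G=G)\ge1-\delta$. This remains true if each $\mathcal Q(W)$ is replaced by an $(M/4)$-net contained in it.*

The proof is in Appendix B. Because $\mathcal U$ is open, the guarantee is stable under small changes of the links, although Definition 2.1 is an arithmetic condition.

The gap $M$ is proved to be positive, whereas the corresponding gap in [2] is assumed. However, the proof uses compactness and gives no value for $M$. The theorem therefore controls the dependence on $p$, but not the dependence on $d$ or on the capture probabilities.

#### 3.2.3 Example

Let $\mathcal G$ consist of the Poisson SEM links with intercepts in $[-b,b]$ and weights in $[-b,-1/b]$, where $b>1$. Alternatively, take logistic links with the same intercepts and with weights of either sign whose absolute values lie in $[1/b,b]$. Let $\mathcal C$ contain all count-valued channels with

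$$\mathbb EB\le b,\qquad \mathbb E\xi\le b,\qquad \mathbb P(\xi\ge1)\ge1/b.$$

Then Assumption 3.1 holds. By inner regularity of Lebesgue measure, $\mathcal G_0$ can be chosen to contain all but an arbitrarily small fraction of the link parameters. Theorem 3.3 then recovers a star with $p-1$ leaves, a path on $p$ nodes, or any other graph of indegree at most $d$, from $O(\log p)$ samples.

## 4 Future Works

We do not know whether the graph of a Poisson SEM is identifiable for every choice of nonzero weights. The tied-weights example affects only the channels. An explicit bound on $M$ and a practical estimator are also open, as is a version of Theorem 3.3 for unbounded links. Finally, model (1) treats the errors at different nodes as independent, so it excludes a random capture efficiency shared by all nodes of a sample.

## Appendix A: Proof for Theorem 2.2

The appendices use the following classical facts.

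- **Uniqueness.** An absolutely convergent series $\sum_xc_xe^{-t\lambda_x}$ with distinct real $\lambda_x$ vanishes on an open interval only if every $c_x$ is zero.
- **Picard.** A nonconstant entire function omits at most one value.
- **Radó** [16, Ch. 12]. A continuous function on a disc that is holomorphic outside its zero set is holomorphic.
- **Borel** [17, Ch. VII]. If finitely many zero-free entire functions sum to a nonzero constant, then one of them is constant.
- **Kronecker.** If countably many reals $\lambda_x$ are linearly independent over $\mathbb Q$ and $|\chi_x|=1$, there are $\tau_n\to\infty$ with $e^{i\lambda_x\tau_n}\to\chi_x$ for every $x$.

### A.1 A functional equation

Let $F(z)=\mathbb Ez^X$, $b_j(t)=\mathbb Ee^{-tB_j}$ and $\varphi_j(t)=\mathbb Ee^{-t\xi_j}$. Tildes refer to the second model. For small $t_j\ge0$,

$$\mathbb Ee^{-t\cdot Y}=\prod_jb_j(t_j)\,F\big(\varphi_1(t_1),\dots,\varphi_p(t_p)\big).$$

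By (2) and convexity, $\varphi_j$ and $\tilde\varphi_j$ have negative derivative on some interval $(0,t_1)$. On a small interval $I=(1-\epsilon,1]$, define

$$z_j=\varphi_j\circ\tilde\varphi_j^{-1},\qquad a_j=(b_j/\tilde b_j)\circ\tilde\varphi_j^{-1}.$$

Equality of the observed laws gives

$$\tilde F(w)=\prod_ja_j(w_j)\;F\big(z_1(w_1),\dots,z_p(w_p)\big),\qquad w_j\in I. \tag{3}$$

The functions $z_j$ and $a_j$ are positive and continuous on $I$, and $z_j(1)=a_j(1)=1$. They are real-analytic on the interior $I^\circ$, where $z_j'>0$. Setting $w_j=1$ removes node $j$, so (3) holds for every marginal.

Call a node $j$ *regular* if $z_j$ and $a_j$ extend to entire functions and $a_j$ has no zeros. Call it *calibrated* if $z_j(w)=w$ and $a_j=1$. At a calibrated node the Laplace transforms agree on an interval, so the two channels are equal.

### A.2 Two local statements

Appendix B needs these statements for fragments of a graph, so we use a slightly more general setting. Let $X$ and $\tilde X$ be random vectors in $\mathbb N^W$, where $W$ is finite. Assume that they have strictly positive mass functions and satisfy (3). Each vector comes with its own total order on $W$.

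A node $j$ is *modelled in $X$* if, given all earlier coordinates, $X_j$ is Poisson with rate $g_j(X_{\mathrm{Pa}(j)})$, where $\mathrm{Pa}(j)$ is a set of earlier nodes and $g_j$ is generic. Being *modelled in $\tilde X$* is defined in the same way, except that $\tilde g_j$ need only be non-degenerate.

**Remark A.1.** Suppose $X_j$ is independent of the other coordinates of $X$. Then (3) factorizes, so $\tilde X_j$ is independent of the other coordinates of $\tilde X$. By non-degeneracy, $j$ is not a parent of any node modelled in $\tilde X$. If $j$ is itself modelled in $\tilde X$, it has no parents there.

**Lemma A.2.** *Let $j$ be modelled in $X$, and suppose $\mathbb Er^{\tilde X_j}<\infty$ for all $r>0$.*

*(a) If $\mathrm{Pa}(j)\neq\emptyset$, then $z_j$ and $a_j$ extend to entire functions, and $\mathbb E\exp(ug_j(X_{\mathrm{Pa}(j)}))<\infty$ for all real $u$.*

*(b) Suppose $j$ is also modelled in $\tilde X$, with the same parents. If $j$ has a parent, or is a parent of a node modelled in $X$, then $j$ is regular.*

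**Proposition A.3.** *Let $l$ be modelled in $X$ with parent set $R$, and in $\tilde X$ with parent set $T$. Let $A\supseteq T$ be the disjoint union of sets $C$ and $K$. Assume:*

1. *All nodes of $A$ are regular and precede $l$ in both orders. All nodes of $C$ are calibrated.*
2. *Every node of $R\setminus A$ is modelled in $X$ and comes after all of $A$ in the order of $X$.*
3. *Given any value of $X_C$, the vector $X_K$ has an entire generating function, and $X_{K\cap R}$ is independent of $X_{K\setminus R}$.*

*Then $T=R$, all nodes of $R$ are calibrated, and $g_l=\alpha\tilde g_l+\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$. If $R\ne\emptyset$, then $l$ is regular, with*

$$z_l(w)=1+(w-1)/\alpha,\qquad a_l(w)=e^{-\beta(w-1)/\alpha}. \tag{4}$$

Proposition A.3 is proved in Appendix C, and Lemma A.2 in Appendix D.

### A.3 The induction

By Remark A.1, a node that is isolated in $G$ is isolated in $\tilde G$. The theorem is trivial for such nodes, and we delete them.

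We show that every initial segment $S$ of a topological ordering of $\tilde G$ has three properties:

- Its nodes have the same parents in both graphs.
- Its nodes are regular.
- Every node with a child in $S$ is calibrated.

These hold for $S=\emptyset$. Suppose they hold for $S$, and let $l$ be the next node. The set $S$ is ancestral in $G$, so we may order $X$ topologically with $S$ first. Let $C$ be the set of nodes with a child in $S$, and let $K=S\setminus C$. Given $X_C$, the coordinates of $X_K$ are independent Poisson variables.

Proposition A.3 therefore applies with $A=S$. It shows that $l$ has the same parents in both graphs and that these parents are calibrated. If $l$ has parents, it also shows that $l$ is regular. Otherwise $\tilde X_l$ is Poisson and $l$ has a child in $G$, so $l$ is regular by Lemma A.2(b). This completes the induction.

Hence $\tilde G=G$, the affine relation between the links holds at every node, and every node with a child is calibrated. At a calibrated node with parents, (4) gives $\alpha=1$ and $\beta=0$. At a calibrated root, the marginal form of (3) shows that the two rates are equal. ∎

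## Appendix B: Proof for Theorem 3.3

Call a stage of the algorithm *correct* if all parent sets assigned so far are the true ones. The set $S$ is then ancestral. At a correct stage, a candidate with $T=\mathrm{Pa}(l)$ exists. Every such candidate has population score zero, because the true law lies in each $\mathcal Q(W)$.

**Claim.** There are $\mathcal U$ and $M>0$ such that, at every correct stage, every candidate with $T\ne\mathrm{Pa}(l)$ has population score at least $M$.

Suppose the claim fails. Then there is a sequence of models, correct stages and wrong candidates whose scores tend to zero, and whose links approach $\mathcal G_0$ uniformly over the nodes.

*Step 1: a bounded neighbourhood.* In each model of the sequence, put $R=\mathrm{Pa}(l)$ and $A_0=T\cup(R\cap S)$. Let $K$ be the set of nodes of $A_0$ with no child in $S$, and put

$$C=(A_0\setminus K)\cup\mathrm{Pa}(K),\qquad A=C\cup K.$$

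For each $j\in C$, choose a child $k(j)\in S$. For each root $j\in K$ that has a child, choose a child $k(j)$. Let $W_0$ consist of $l$, $R$, $A$ and the chosen children. Put $W_1=W_0\cup\mathrm{Pa}(W_0)$ and $W=W_1\cup\mathrm{Pa}(W_1)$.

Since $|A|\le2d(d+1)$, we have $|W_0|\le4(d+1)^2$ and $|W|\le s$. So there are competing models, as in the definition of $\mathcal Q(W)$, whose laws of $Y_W$ are at distance tending to zero from $P_W$.

Order the true model with $S$ first. All nodes of $W_1$ have their true parents in $W$. In the competing model, the nodes of $W_1\cap S$ have these same parents, and $l$ has parent set $T$.

*Step 2: passing to the limit.* After relabelling and taking a subsequence, all the finite combinatorial data on $W$ are constant. This includes the information of which nodes are isolated in the true graph. Every latent count is stochastically dominated by $\mathrm{Poisson}(\Lambda)$. We may therefore assume that the laws of $X_W$ and $\tilde X_W$ converge, as do the links and channels on $W$.

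The limiting true links lie in $\mathcal G_0$. The two limiting observed laws are equal, so (3) holds. All limiting generating functions are entire, by the domination and Hölder's inequality.

The limiting mass functions are positive. To see this, fix $x\in\mathbb N^W$ and impose its coordinates one at a time, in topological order. Suppose the event imposed so far has probability at least $c>0$ along the whole sequence. By domination there is an $N$ such that, with probability at least $c/2$, this event holds and all parents of the next node are at most $N$. By compactness of $\mathcal G$, the next node then takes its prescribed value with conditional probability bounded away from zero.

Conditional laws therefore converge as well. Thus all nodes of $W_1$ are modelled in the limit $X$. The nodes of $(W_1\cap S)\cup\{l\}$ are modelled in the limit $\tilde X$.

*Step 3: a contradiction.* Let $j\in C$ and $k=k(j)$. Every node of $\mathrm{Pa}(k)$ lies in $W_1\cap S$ and is regular by Lemma A.2(b). Apply Proposition A.3 to the node $k$, with $\mathrm{Pa}(k)$ in the roles of both $A$ and $K$. It shows that $j$ is calibrated.

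Now let $j\in K$. If $j$ were isolated in the true graphs, it would not lie in $R$, so it would lie in $T$. This contradicts Remark A.1. Hence $j$ has a parent or a chosen child, and it is regular by Lemma A.2(b).

The nodes of $K$ have no children in $S$, and their parents lie in $C$. So they are independent Poisson variables given $X_C$, both along the sequence and in the limit. The nodes of $R\setminus A=R\setminus S$ are modelled in $X$ and come after $A$. Proposition A.3 therefore applies to $l$ and gives $T=R$. This contradiction proves the claim.

*Step 4: sampling error.* For each $W$,

$$\mathbb E\|\widehat P_W-P_W\|_\infty\le\big(\mathbb E\|\widehat P_W-P_W\|_2^2\big)^{1/2}\le n^{-1/2}\le M/8.$$

Changing one sample changes $\|\widehat P_W-P_W\|_\infty$ by at most $1/n$. By the bounded differences inequality, this norm exceeds $M/4$ with probability at most $e^{-nM^2/32}$. There are at most $p^s$ sets $W$. So, with probability at least $1-\delta$, all these norms are at most $M/4$.

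On that event, at a correct stage, right candidates score at most $M/2$, even when nets are used. Wrong candidates score at least $3M/4$. By induction every stage is correct. ∎

## Appendix C: Proof for Proposition A.3

We need two facts about exponential series, proved in Appendix D. In both, $(\lambda_x)$ is a countable family of positive numbers that is linearly independent over $\mathbb Q$, and the coefficients are real.

**Lemma C.1.** *Suppose $\sum_xc_xe^{\lambda_xu}$ converges absolutely for all $u\in\mathbb C$ and has at least two nonzero coefficients. Then it has infinitely many zeros.*

**Lemma C.2.** *Let $L_i(t)=\sum_xc_{ix}e^{-t\lambda_x}$, for $i=1,2,3$, have absolutely summable coefficients. Suppose that on an open interval in $(0,\infty)$ these functions are positive, pairwise non-proportional, and satisfy $\sum_i\kappa_i\log L_i=0$ with every $\kappa_i\ne0$. Then each $L_i$ has exactly one nonzero coefficient.*

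Write $g=g_l$, $\tilde g=\tilde g_l$ and $\tilde p(y)=\mathbb P(\tilde X_A=y)$. For $j\in A$, let $c_j(m,i)$ be the coefficient of $w^m$ in $a_j(w)z_j(w)^i$. For $y\in\mathbb N^A$ and $x\in\mathbb N^R$, put

$$\omega_y=\prod_{j\in A}c_j(y_j,X_j),\qquad \mu(y,x)=\mathbb E[\omega_y;X_R=x].$$

The signed weight $\omega_y$ plays, in the first model, the role that the event $\{\tilde X_A=y\}$ plays in the second.

For $j\in C$, the factor $c_j(y_j,X_j)$ is the indicator of $X_j=y_j$. For $j\in K$, Cauchy's estimate shows that it grows at most exponentially in $X_j$. Condition 3 thus gives $\mathbb E\omega_y^2<\infty$. In particular, $\sum_x|\mu(y,x)|<\infty$.

**Step 1: comparing coefficients.** Use (3) on $A\cup\{l\}$, and first compare Taylor coefficients in $w_C$. By condition 3, the resulting right-hand side is entire in $w_K$, so we can then compare coefficients in $w_K$. Since $A$ precedes $l$ in both orders, we obtain

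$$a_l(w)\,L_y\big(1-z_l(w)\big)=e^{\tilde g(y_T)(w-1)}\quad(w\in I),\qquad L_y(t):=\sum_x\frac{\mu(y,x)}{\tilde p(y)}e^{-tg(x)}. \tag{5}$$

**Step 2: each $L_y$ is a single exponential.** This is trivial if $R=\emptyset$, so assume $R\ne\emptyset$.

Suppose first that $\tilde g$ takes at least three values. Given $y_1$, choose $y_2$ and $y_3$ so that the corresponding values $\gamma_1,\gamma_2,\gamma_3$ of $\tilde g$ are distinct. By (5), the functions $L_{y_i}$ satisfy the hypotheses of Lemma C.2, with

$$(\kappa_1,\kappa_2,\kappa_3)=(\gamma_2-\gamma_3,\ \gamma_3-\gamma_1,\ \gamma_1-\gamma_2).$$

So $L_{y_1}$ has a single term.

Otherwise $\tilde g$ is bounded, and Lemma A.2(a) applies to $l$. Then $z_l$ and $a_l$ are entire. By Cauchy–Schwarz,

$$\sum_x|\mu(y,x)|e^{ug(x)}\le\mathbb E\big[|\omega_y|e^{ug(X_R)}\big]<\infty\qquad\text{for all real }u.$$

So $L_y$ is entire and (5) holds on $\mathbb C$. The right-hand side of (5) has no zeros, so $L_y$ has at most one zero by Picard's theorem. By Lemma C.1, it has a single term.

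In all cases $L_y(0)=1$. Hence there is a map $\psi:\mathbb N^A\to\mathbb N^R$ with

$$\mu(y,x)=\tilde p(y)\,\mathbf 1\{x=\psi(y)\}. \tag{6}$$

Equation (5) now reads

$$g(\psi(y))\,(z_l(w)-1)+\log a_l(w)=\tilde g(y_T)(w-1). \tag{7}$$

Fixing one $w<1$ gives $g(\psi(y))=\alpha\tilde g(y_T)+\beta$ for constants $\alpha>0$ and $\beta$. If $\tilde g$ is nonconstant, substituting this back into (7) gives (4).

**Step 3: $R\subseteq A$.** Suppose $k\in R\setminus A$. By (6) and condition 2, for $v\in[0,1]$,

$$\tilde p(y)\,v^{\psi_k(y)}=\mathbb E\big[\omega_yv^{X_k}\big]=\mathbb E\big[\omega_y\,e^{g_k(X_{\mathrm{Pa}(k)})(v-1)}\big].$$

The two outer expressions are holomorphic on $\operatorname{Re}v<1$, so they agree there. As $v\to-\infty$, the right one tends to zero by dominated convergence, because $g_k>0$. The left one does not, which is a contradiction.

**Step 4: the parents are calibrated.** By Step 3 and the independence in condition 3,

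$$\mu(y,x)=\prod_{j\in R}c_j(y_j,x_j)\cdot\mathbb P\big(X_C=y_C,\,X_{K\cap R}=x_{K\cap R}\big)\cdot\mathbb E\Big[\prod_{j\in K\setminus R}c_j(y_j,X_j)\,\Big|\,X_C=y_C\Big].$$

The second factor is positive, and the third does not depend on $x$. By (6), for each $y$ the first factor is therefore nonzero for exactly one $x$. It follows that, for each $j\in R$,

$$\text{for every }m\text{ there is exactly one }i\text{ with }c_j(m,i)\neq0. \tag{8}$$

Fix $j\in R$ and drop the subscript. Since $c(0,0)=a(0)\ne0$, property (8) gives $c(0,1)=a(0)z(0)=0$. So $z$ vanishes at $0$, to some finite order $q\ge1$. Then $c(qi,i)\ne0$ for every $i$, and (8) gives $c(qi,0)=0$ for all $i\ge1$. Equivalently,

$$\sum_{h=0}^{q-1}a(\zeta^hw)=q\,a(0),$$

where $\zeta$ is a primitive $q$-th root of unity. Since $a$ has no zeros, Borel's theorem shows that $a$ is constant. Hence $a=a(1)=1$.

By (8), some power $z^i$ has a nonzero coefficient of $w^1$, which forces $q=1$. Then $c(i,i)\ne0$ for every $i$, so $c(i,1)=0$ for all $i\ne1$. Together with $z(1)=1$, this gives $z(w)=w$. Thus $j$ is calibrated.

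Consequently $\psi(y)=y_R$, and $g(y_R)=\alpha\tilde g(y_T)+\beta$ for all $y$. Each link depends on all of its arguments, so $T=R$. If this set is nonempty, then $\tilde g$ is nonconstant and (4) holds by Step 2. ∎

## Appendix D: Proof for Lemmas

### D.1 Proof for Lemma A.2

**Part (a).** Put $R=\mathrm{Pa}(j)$, $g=g_j$ and $p(x)=\mathbb P(X_R=x)$, and restrict (3) to $\{j\}\cup R$. Let $\mathbb D$ be the open unit disc. For $w$ in a small disc $\Delta$ around a point $w_0\in I^\circ$, and for $\eta\in\mathbb D^R$, define

$$H(w,\eta)=\sum_xp(x)\,\eta^x\,a_j(w)\,e^{g(x)(z_j(w)-1)}. \tag{9}$$

This function is bounded and holomorphic. For $v\in(I^\circ)^R$, equation (3) gives

$$H\big(w,(z_i(v_i))_{i\in R}\big)=\tilde F(w,v)\Big/\prod_{i\in R}a_i(v_i). \tag{10}$$

The identity extends to complex $v$ near any such point, and its right-hand side is entire in $w$. Since $z_i'>0$, it follows that $H$ extends holomorphically to $\mathbb C\times U$ for some nonempty open set $U\subseteq\mathbb D^R$.

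Hartogs' classical argument now extends $H$ to $\mathbb C\times\mathbb D^R$. Write $H=\sum_mH_m(\eta)(w-w_0)^m$. The functions $|H_m|^{1/m}$ are uniformly bounded on $\mathbb D^R$, and they tend to zero locally uniformly on $U$. After an automorphism of the polydisc, we may assume that $0\in U$. By the three-circles theorem, $\log\max_{|\eta_i|\le\rho}|H_m(\eta)|$ is convex in $\log\rho$. Hence $|H_m|^{1/m}\to0$ locally uniformly on all of $\mathbb D^R$, which gives the extension. In particular, (10) holds for every $w\in\mathbb C$.

Taking Taylor coefficients in $\eta$ in (9), we see that each function

$$E_x=a_j\,e^{g(x)(z_j-1)}$$

extends to an entire function. Therefore

$$\big(g(x)-g(y)\big)z_j'=E_x'/E_x-E_y'/E_y$$

is meromorphic on $\mathbb C$, with only simple poles and with integer residues. For distinct $x,y,y^*$, the ratio $(g(x)-g(y))/(g(x)-g(y^*))$ is irrational. So $z_j'$ has no poles. Hence $z_j$ is entire, and so is $a_j=E_xe^{-g(x)(z_j-1)}$. Formula (9), being the Taylor series of $H$ in $\eta$, holds on all of $\mathbb C\times\mathbb D^R$.

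By Picard's theorem, and because $a_j$ has at most countably many zeros, there are arbitrarily large real numbers $u=z_j(w)-1$ with $a_j(w)\ne0$. For such a $w$, let all $v_i\uparrow1$ in (10). Monotone convergence gives

$$\sum_xp(x)e^{ug(x)}=\mathbb E\big[w^{\tilde X_j}\big]\big/a_j(w)<\infty.$$

This proves (a).

**Part (b), when $j$ has parents.** By (a), it remains to exclude zeros of $a_j$. If $a_j(w)=0$, then (9) and (10) give

$$\sum_y\mathbb P(\tilde X_R=y)\,e^{\tilde g_j(y)(w-1)}\,v^y=0\qquad\text{for all }v\in(I^\circ)^R.$$

This is impossible, since every coefficient is nonzero.

**Part (b), when $j$ is a root.** Let $\lambda$ and $\tilde\lambda$ be the two rates. The marginal form of (3) is

$$e^{\tilde\lambda(w-1)}=a_j(w)\,e^{\lambda(z_j(w)-1)}.$$

It therefore suffices to show that $z_j$ is entire. For $v\in(I^\circ)^{W\setminus\{j\}}$, define the entire functions

$$f_v(z)=e^{-\lambda(z-1)}F\big(z,(z_i(v_i))_{i\ne j}\big)\prod_{i\ne j}a_i(v_i),\qquad \tilde f_v(w)=e^{-\tilde\lambda(w-1)}\tilde F(w,v).$$

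Then $f_v\circ z_j=\tilde f_v$ on $I$.

*The functions $f_v$ separate points and have no common critical point.* Suppose that $f_v(z)=f_v(z^*)$ for all $v$ with $z\ne z^*$, or that $f_v'(z)=0$ for all $v$. In the first case put

$$e_m=e^{-\lambda(z-1)}z^m-e^{-\lambda(z^*-1)}(z^*)^m,$$

and in the second case put $e_m=\frac{d}{dz}\big(e^{-\lambda(z-1)}z^m\big)$. In both cases $(e_0,e_1)\neq(0,0)$. Comparing Taylor coefficients in the other variables gives

$$\sum_me_m\,\mathbb P(X_j=m,\ X_{W\setminus\{j\}}=y)=0\qquad\text{for all }y.$$

Let $k$ be a child of $j$ that is modelled in $X$. Sum out the coordinates after $k$, fix the remaining coordinates before $k$, and take the generating function in $X_k$. The result is an exponential series that vanishes on an interval. Its coefficients are positive multiples of the $e_m$. Its exponents are distinct, because $g_k$ is injective. So every $e_m$ is zero, which is a contradiction.

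*Continuation.* Let $\Omega$ be the set of points of $\mathbb C$ near which there is a holomorphic function $z$ with $f_v\circ z=\tilde f_v$ for all $v$. This set is open and contains $I^\circ$. Because the $f_v$ separate points, the local solutions form a single holomorphic function $z$ on $\Omega$, and it extends $z_j$.

We claim that $|z(w)|\to\infty$ as $w$ approaches any point $w_*\in\partial\Omega$. Otherwise there are $w_n\to w_*$ with $z(w_n)\to z_*\in\mathbb C$. Choose $v$ with $f_v'(z_*)\ne0$. Then $f_v^{-1}\circ\tilde f_v$ is holomorphic on a disc around $w_*$, and it equals $z$ near $w_n$ for large $n$. By the identity theorem it solves all the equations on that disc. So $w_*\in\Omega$, which is false.

Suppose now that $\Omega\ne\mathbb C$, and take a small disc around a boundary point $w_*$. On this disc, define $h=1/z$ in $\Omega$ and $h=0$ elsewhere. By the claim, $h$ is continuous, so it is holomorphic by Radó's theorem. It is nonconstant and vanishes at $w_*$.

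By the open mapping theorem, $z$ takes all values of sufficiently large modulus within this disc. But $f_v\circ z=\tilde f_v$ is bounded there. So every $f_v$ is constant by Liouville's theorem, which contradicts the separation of points. Hence $\Omega=\mathbb C$. ∎

### D.2 Proof for Lemma C.1

This is the classical polygon argument for exponential sums; see [18]. For real $\sigma$, say that $x$ *dominates* if $|c_x|e^{\lambda_x\sigma}$ exceeds half of $\sum_y|c_y|e^{\lambda_y\sigma}$. The sets of $\sigma$ on which the various indices dominate are open and disjoint. None is the whole line, since any other nonzero term is larger at one end. By connectedness, there is a $\sigma$ at which no index dominates.

Enumerate the absolute values of the terms at this $\sigma$, and split them into three groups: the longest initial segment whose sum is at most half the total, the next term, and the rest. Each group sums to at most half the total. The three sums are therefore the side lengths of a possibly degenerate triangle. So there are $\chi_x$ with $|\chi_x|=1$ and

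$$\sum_x\chi_xc_xe^{\lambda_x\sigma}=0.$$

Take $\tau_n\to\infty$ from Kronecker's theorem. The translates of the series by $i\tau_n$ converge locally uniformly to $\sum_x\chi_xc_xe^{\lambda_xu}$. This limit vanishes at $\sigma$ and is not identically zero. By Hurwitz's theorem, the series has a zero near $\sigma+i\tau_n$ for every large $n$. ∎

### D.3 Proof for Lemma C.2

Differentiating the relation and clearing denominators gives

$$\kappa_1L_1'L_2L_3+\kappa_2L_1L_2'L_3+\kappa_3L_1L_2L_3'=0.$$

The left-hand side is an exponential series that converges absolutely for $t>0$. By rational independence, an exponent $\lambda_x+\lambda_y+\lambda_z$ determines the multiset $\{x,y,z\}$.

Following Bohr's treatment of Dirichlet series, we replace $e^{-t\lambda_x}$ by an indeterminate $U_x$. Put $\ell_i=\sum_xc_{ix}U_x$ and $\ell_i^*=\sum_x\lambda_xc_{ix}U_x$. By uniqueness of coefficients,

$$\kappa_1\ell_1^*\ell_2\ell_3+\kappa_2\ell_1\ell_2^*\ell_3+\kappa_3\ell_1\ell_2\ell_3^*=0$$

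holds coefficient by coefficient.

Set all but finitely many $U_x$ to zero, keeping enough of them that the $\ell_i$ remain nonzero and pairwise non-proportional. The linear form $\ell_1$ is prime in the polynomial ring. It divides $\ell_1^*\ell_2\ell_3$, and it divides neither $\ell_2$ nor $\ell_3$. Hence it divides $\ell_1^*$.

Since the $\lambda_x$ are distinct, $\ell_1$ has only one nonzero coefficient among the retained variables. The retained set can be arbitrarily large, so $L_1$ has exactly one nonzero coefficient. The same argument applies to $L_2$ and $L_3$. ∎
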